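# THE BEST PREDICTABLY WEIGHTED ESTIMATOR OF THE PARAMETER OF SEMI-LINEAR AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

> For the equation $\xi_k=af(\xi_{k-1})+\epsilon_k$ we study estimators of $a$ defined by linear estimating equations with random predictable weights. Under i.i.d. non-Gaussian noise, the weights usually called optimal are not the best: this family contains estimators attaining the Cramér–Rao bound. For every $p>1$ we find the exact order of the least $L^p$-distance, averaged over sample sizes, between the family and the efficient linear expansion. Efficiency in $L^p$ is possible if and only if $p\le3$. The least excess of the integrated quadratic risk over the Cramér–Rao bound has order $n^{-4/3}$.

## 1. Introduction

Let the observations satisfy
$$\xi_k=af(\xi_{k-1})+\epsilon_k,\qquad k\ge1,$$
where $f$ is known, $a$ is unknown, and $(\epsilon_k)$ is adapted to a flow $(\mathcal F_k)$. Write $\mathrm{Lip}(C)$ for the $C$-Lipschitz functions vanishing at zero, and $\|\cdot\|_r$ for the $L^r$-norm. Two conditions are assumed throughout.

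**A1.** $f\in\mathrm{Lip}(C)$, $\xi_0$ is nonrandom, $f(\xi_0)\ne0$, and $|a|\le a_0$, where $\rho=a_0C<1$.

**A2.** The $\epsilon_k$ are identically distributed and $\epsilon_k$ is independent of $\mathcal F_{k-1}$. They have mean zero, variance $\sigma^2$, finite moments of all orders and a known positive density $\varrho$. The score $\psi=-\varrho'/\varrho$ has bounded first and second derivatives.

Put $f_k=f(\xi_k)$ and $\psi_k=\psi(\epsilon_k)$. By A2, $\varrho$ is bounded, $\mathrm E\psi_1=0$, $\mathrm E\epsilon_1\psi_1=1$ and $I:=\mathrm E\psi_1^2=\mathrm E\psi'(\epsilon_1)$. Hence $\sigma^2I\ge1$, with equality only for Gaussian noise.

A *sequence of weights* consists of $\mathcal F_{k-1}\otimes\mathcal B$-measurable functions $h_k(\omega,x)$. It defines the estimator
$$\check a_n=\frac1{S_n}\sum_{k=0}^{n-1}\xi_{k+1}\mu_k,\qquad \mu_k=h_k(\xi_k),\qquad S_n=\sum_{k=0}^{n-1}f_k\mu_k.\tag{1}$$
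We require $S_n\neq0$ a.s. for all $n$ beyond some nonrandom number. The weights are *observable* if they are computed from past observations without using $a$. They belong to $\mathbf H(C)$ if all their realizations lie in $\mathrm{Lip}(C)$.

Ivanenko [1] introduced the family (1) for martingale difference noise and minimized over it the random functional
$$V_n=nS_n^{-2}\sum_{k<n}\mu_k^2\,\mathrm E(\epsilon_{k+1}^2|\mathcal F_k).$$
The minimizer is the quasi-score weight of Godambe [2], see also [3]. Under A2 it gives the least squares estimator (LSE), with limiting variance $\sigma^2/Q$, where $Q=\lim\mathrm Ef_k^2$. The Cramér–Rao bound is $1/J$, where $J=IQ$. The improvements of quasi-likelihood known to us all leave the family (1), by using nonlinear functions of the residuals in the estimating equation [4–6].

We ask how accurate an estimator can be without leaving (1). Denote
$$L_n=\frac1{nJ}\sum_{k<n}f_k\psi_{k+1},\qquad R_n=\check a_n-a-L_n,\qquad r_p(N)=\Big(\frac1N\sum_{N\le n<2N}\mathrm E|R_n|^p\Big)^{1/p}.$$
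By the martingale central limit theorem, $\sqrt nL_n$ is asymptotically $\mathcal N(0,1/J)$. As usual [7], $\check a_n$ is called efficient if $\sqrt nR_n\to0$ in probability.

We prove that for non-Gaussian noise the least possible order of $r_p(N)$ is exactly
$$\delta_N=\begin{cases}N^{-2/(p+1)},&1<p<3,\\ N^{-1/2}(\ln N)^{-1/4},&p=3,\\ N^{-1/2},&p>3.\end{cases}\tag{2}$$
Section 3 shows that efficiency is attained even in $\mathbf H(C)$, by the LSE computed from a predictably selected subsample.

That a predictable integrand can steer a martingale to a target is an old idea: see Dudley [8] and, for controlled random walks, Gurel-Gurevich, Peres and Zeitouni [9]. Balancing a tracking error against the cost of corrections is familiar from control theory, see [10]. In our problem no cost is imposed. It arises within the loss, because steering occasionally produces a large error.

The exponent 3 has the following informal explanation. Gambling away an error $\delta$ leads, with probability about $\delta/y$, to an error $y$. Averaging removes that error in about $y^{-2}$ steps. The expected loss $\delta y^{p-3}$ decreases with $y$ only if $p<3$.

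## 2. The main results

The positive constants $K,c$ may change from line to line. They depend on $f,C,a_0,\xi_0,\varrho,p$, on the orders of the moments involved, and on auxiliary constants already fixed. They do not depend on $a$ or on the sample size.

### *A pilot estimator*

**Lemma 1.** *The function $Q=Q(a)$ is positive and Lipschitz, and $|\mathrm Ef_k^2-Q|\le K\rho^k$. For every $r\ge2$,*
$$\|\xi_k\|_r\le K,\qquad\Big\|\sum_{k=s}^{s+m-1}(f_k^2-Q)\Big\|_r\le K\sqrt m,\qquad\|L_n\|_r\le\frac K{\sqrt n},$$
$$\|L_n-L_m\|_r\le\frac{K\sqrt{n-m}}n\quad(n/4\le m\le n).$$

*Proof.* The map $af$ is a $\rho$-contraction. So the moments of $\xi_k$ are bounded, and $\xi_k$ is within $K\rho^k$ in $L^r$ of the stationary solution. Stationary solutions for $a$ and $a'$ driven by the same noise are within $K|a-a'|$ of each other. The stationary law has a positive density, whence $Q>0$.

Replacing $\epsilon_{k-i}$ by an independent copy changes $f_k^2$ by at most $K\rho^i$ in $L^r$. Therefore
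$$\|\mathrm E(f_k^2|\mathcal F_{k-i})-\mathrm E(f_k^2|\mathcal F_{k-i-1})\|_r\le K\rho^i.$$
For fixed $i$ these variables are martingale differences in $k$. Apply Burkholder's inequality [11] and sum over $i$, as in [12]. The bounds for $L_n$ follow directly from Burkholder's inequality. ∎

**Lemma 2.** *There are estimators $T_n=T_n(\xi_0,\dots,\xi_n)$ with $\|T_n-a-L_n\|_r\le K/n$ for every $r$. The error of the LSE is at most $Kn^{-1/2}$ in every $L^r$.*

*Proof.* All sums are over $k<n$. We have $\sum f_k^2\ge f_0^2>0$, and $\mathrm P\{\sum f_k^2<nQ/2\}$ decreases faster than any power of $n$. Hence $\|n/\sum f_k^2\|_r\le K$, which gives the claim about the LSE.

Denote the LSE by $a+\theta$ and take the usual one-step estimator
$$T_n=a+\theta+\Big(I\sum f_k^2\Big)^{-1}\sum f_k\psi\big(\xi_{k+1}-(a+\theta)f_k\big).$$
By Taylor's formula,
$$T_n-a=\frac{\sum f_k\psi_{k+1}-\theta\sum f_k^2(\psi'(\epsilon_{k+1})-I)+O(\theta^2\sum|f_k|^3)}{I\sum f_k^2}.$$
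Lemma 1 and the inequalities of Burkholder and Hölder finish the proof. ∎

### *The lower bound*

**Theorem 1.** *Let the noise be non-Gaussian and $p>1$. There is $c>0$ such that every sequence of weights, observable or not, satisfies $r_p(N)\ge c\delta_N$ for all large $N$.*

*Proof.* The variable $G_n=\mu_n/S_{n+1}$ is $\mathcal F_n$-measurable, and
$$\check a_{n+1}=\check a_n+G_n(\xi_{n+1}-\check a_nf_n).$$
This recursion is all that we use about (1). Put
$$B=\max(2,8\sup\varrho),\qquad\ell=\lfloor N^2\delta_N^2/4\rfloor,\qquad\delta=\alpha\delta_N,\quad0<\alpha<1.$$
Then $\ell\le N/4$, and $\ell$ grows at least as a positive power of $N$. Fix an integer $s\in[N,2N-2\ell]$ and let
$$t=\min\{n\ge s:\ |R_n|\ge\delta\ \text{ or }\ |G_n|\ge B\delta\}.$$

*Step 1. If $\alpha$ is small and $N$ is large, then $\mathrm P\{t<s+\ell\}\ge1/2$.*

In this step the constants do not depend on $\alpha$. We have $R_{n+1}=R_n+d_n+\zeta_{n+1}$, where
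$$d_n=\frac{L_n}{n+1}-G_nf_n(R_n+L_n),\qquad\zeta_{n+1}=G_n\epsilon_{n+1}-\frac{f_n\psi_{n+1}}{(n+1)J}.$$
Since $\sigma^2I>1$, the covariance matrix of $(\epsilon_1,\psi_1)$ is nonsingular. Thus $\mathrm E(\zeta_{n+1}^2|\mathcal F_n)\ge2c(G_n^2+f_n^2N^{-2})$. For $s\le n<t$,
$$2|R_nd_n|\le cG_n^2+K\delta^2f_n^2(\delta+|L_n|)^2+2\delta|L_n|/N.$$
The last two terms have expectation at most $K\alpha N^{-2}$.

Let $\sum'$ denote summation over $s\le n<t\wedge(s+\ell)$, and put $\mathcal G=\mathrm E\sum'G_n^2$. We obtain
$$\mathrm E\sum\nolimits'(R_{n+1}^2-R_n^2)\ge c\,\mathcal G+cN^{-2}\,\mathrm E\sum\nolimits'f_n^2-K\alpha\ell N^{-2}.$$
The sum on the left telescopes and does not exceed $3\delta^2+3\sum'd_n^2+3(\sum'\zeta_{n+1}^4)^{1/2}$. Since $|G_n|<B\delta$ in these sums, its expectation is at most
$$3\delta^2+K\ell(\delta^2N^{-1}+N^{-3})+K(\delta^2\mathcal G+\ell N^{-4})^{1/2}.$$
Now use $K\delta\sqrt{\mathcal G}\le c\,\mathcal G+K'\delta^2$ and $\delta^2\le K\alpha^2\ell N^{-2}$. This gives $\mathrm E\sum'f_n^2\le K(\alpha\ell+\sqrt\ell)$.

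By Lemma 1, $\sum_{n=s}^{s+\ell-1}f_n^2\ge Q\ell/2$ with probability $1-o(1)$. Hence $\mathrm P\{t\ge s+\ell\}\le K\alpha+o(1)$. We fix $\alpha$ accordingly.

*Step 2. A convex function.*

By Doob's inequality we can choose $\vartheta=K_0N^{-1/2}$ so that $\mathrm P\{\max_{N\le n\le2N}|L_n|>\vartheta\}\le1/8$. For large $N$ we have $\vartheta<1$. Define, for $y\ge0$,
$$\omega(y)=\frac{(y+\vartheta)^2}{(1+y)^2(y+\delta)^p},\qquad\phi(0)=0,\qquad\phi'(y)=\Big(\int_y^\infty\omega\Big)^{-1}.$$
Extend $\phi$ by zero to $y<0$. It is convex and nondecreasing, and $\phi''=\omega\phi'^2$ on $(0,\infty)$. On $[y/4,2y]$ the function $\omega$ is comparable with $\omega(y)$. Therefore $\phi'(y/4)\ge c\phi'(y)$ and
$$\phi(y)\le y\phi'(y)\le K/\omega(y),\qquad\min_{[y/4,2y]}\phi''\ge c\,\omega(y)\phi'(y)^2.\tag{3}$$
Let $\kappa=\phi'(0+)$. In each of the three cases of (2),
$$\frac1\kappa\le K\Big(1+\int_\delta^1x^{2-p}\,dx+\vartheta^2\delta^{1-p}\Big)\le\frac K{N^2\delta^{p+1}}.$$
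Consequently,
$$\phi(\delta)\ge\kappa\delta\ge c\,\ell\delta^p.\tag{4}$$

The function $(y+\vartheta)/(1+y)$ increases, so $\int_0^y\omega\le K\omega(y)(y+\delta)^p\delta^{1-p}$. By (3),
$$\phi'(y)/\kappa=1+\phi'(y)\int_0^y\omega\le1+K(y+\delta)^p\delta^{1-p}/y.$$
Using this for $y\ge\delta/4$, and convexity for $y\le\delta/4$, we get
$$\phi(y)\le\phi(\delta)\big(\tfrac14+K(y/\delta)^p\big).\tag{5}$$

*Step 3. A minorant of the error.*

Let $A(x)=1+|x|^d$. Choose $d\ge\max(p,2)$ so large that
$$\mathrm E\big(A(\xi_{n+1})B^p(1+|\epsilon_{n+1}|)^p\,\big|\,\mathcal F_n\big)\le\tfrac12A(\xi_n)+K.\tag{6}$$
This is possible because $(\rho x+z)^d\le\big(\frac{1+\rho}2\big)^dx^d+K_dz^d$ for $x,z\ge0$.

Put $m=\lfloor\beta\ell\rfloor$, where $\beta\in(0,1)$ will be chosen later. The constants below do not depend on $\beta$. For large $N$ the $\mathcal F_t$-measurable event
$$\Omega_s=\{t<s+\ell,\ |L_t|\le\vartheta,\ A(\xi_t)\le m\}$$
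has probability at least $1/4$, since $\mathrm P\{\max_{n\le2N}A(\xi_n)>m\}\to0$. We work on this event.

For $n\ge t$ let $X_n=\check a_n-a-L_t$, so that
$$X_{n+1}=X_n+G_n\big(\epsilon_{n+1}-f_n(X_n+L_t)\big).$$
Define
$$Y_t=\delta,\qquad Y_{n+1}=\min\big(|X_{n+1}|,\ B(1+|\epsilon_{n+1}|)Y_n\big).$$
We claim that
$$\mathrm E(\phi(Y_{n+1})|\mathcal F_n)\ge\phi(Y_n)-K(1+f_n^2)(Y_n+\delta)^p.\tag{7}$$
Write $y=Y_n$ and $G=G_n$. We may assume $y>0$. By construction, $|G|\ge By$ or $|X_n|\ge y$. There are three cases.

(a) Let $|G|\ge By$. Then $\mathrm P(|X_{n+1}|<2y\,|\,\mathcal F_n)\le4y\sup\varrho/|G|\le1/2$. So the left side of (7) is at least $\phi(2y)/2\ge\phi(y)$.

(b) Let $y>1$ or $|f_n|(y+\vartheta)>1/(2B)$. Then by (3) the right side of (7) is negative if $K$ is large enough.

(c) Otherwise $|X_n|\ge y$ and $|Gf_n|\le1/2$. Moreover, $\bar y:=y-|Gf_n|(y+\vartheta)$ lies in $[y/2,y]$. Therefore
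$$Y_{n+1}\ge\bar y+(\operatorname{sgn}X_n)G\epsilon_{n+1}.$$
Bound $\phi$ below by its tangent at $\bar y$, and retain the second-order term on $\{|\epsilon_{n+1}|\le1/(4B)\}$. By (3),
$$\begin{aligned}\mathrm E(\phi(Y_{n+1})|\mathcal F_n)-\phi(y)&\ge-\phi'(y)|Gf_n|(y+\vartheta)+cG^2\omega(y)\phi'(y)^2\\&\ge-Kf_n^2(y+\vartheta)^2/\omega(y).\end{aligned}$$
As $y\le1$, this proves (7).

*Step 4. The loss accumulated after time $t$.*

Write $\mathrm E_t=\mathrm E(\cdot|\mathcal F_t)$. We show that for small $\beta$
$$\sum_{i=1}^m\mathrm E_tY_{t+i}^p\ge c_1m\delta^p,\tag{8}$$
where $c_1\in(0,1]$ does not depend on $\beta$. We may suppose that the left side is at most $m\delta^p$.

Put $b_i=\mathrm E_tA(\xi_{t+i})(Y_{t+i}+\delta)^p$. By (6), $b_{i+1}\le b_i/2+K\mathrm E_t(Y_{t+i}+\delta)^p$. Since $b_0\le Km\delta^p$, it follows that $\sum_{i<m}b_i\le Km\delta^p$.

Now (7) and (4) give, for $i\le m$ and small $\beta$,
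$$\mathrm E_t\phi(Y_{t+i})\ge\phi(\delta)-K\beta\ell\delta^p\ge\phi(\delta)/2.$$
By (5), $\mathrm E_tY_{t+i}^p\ge c_1\delta^p$, and (8) follows.

Condition (6) also gives $\sum_{i<m}\mathrm E_t|f_{t+i}|^d\le Km$. Apply Burkholder's inequality to
$$L_{t+i}-L_t=\frac1{(t+i)J}\sum_{k=t}^{t+i-1}f_k\psi_{k+1}-\frac{iL_t}{t+i}.$$
For $i\le m$ we obtain $(\mathrm E_t|L_{t+i}-L_t|^p)^{1/p}\le K\sqrt m/N\le K\sqrt\beta\,\delta$.

But $|R_{t+i}|\ge Y_{t+i}-|L_{t+i}-L_t|$. Fix $\beta$ small enough. Minkowski's inequality and (8) then yield $\sum_{i=1}^m\mathrm E_t|R_{t+i}|^p\ge c\,\ell\delta^p$ on $\Omega_s$. Hence
$$\sum_{s\le n<s+2\ell}\mathrm E|R_n|^p\ge c\,\ell\delta^p.$$
It remains to sum over at least $N/(4\ell)$ disjoint intervals of this kind in $[N,2N)$. ∎

**Corollary 1.** *Let the noise be non-Gaussian and let an estimator (1) be efficient. Then $\limsup_n\mathrm E|\sqrt n(\check a_n-a)|^p=\infty$ for every $p>3$.*

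*Proof.* Otherwise uniform integrability gives $\sqrt n\|R_n\|_{p'}\to0$ for $3<p'<p$, contrary to Theorem 1. ∎

### *Attaining the bound*

**Theorem 2.** *For every $p>1$ there are observable Lipschitz weights such that $r_p(N)\le K\delta_N$ for $N\ge3$, uniformly in $|a|\le a_0$. If $p<3$, they also satisfy $\sqrt n\|R_n\|_p\to0$.*

*Proof.* For $p>3$ take the LSE. Let $1<p\le3$.

*Step 1. A slowly moving target.*

Put $n_1=3$ and $n_{j+1}=n_j+\lceil n_j^2\delta_{n_j}^2\rceil$, so that $n_{j+1}\le2n_j$. Let $\tau_{n_1}=0$ and $\tau_{n_{j+1}}=T_{n_j}$, and interpolate linearly between these points. Then $\tau_n$ is a function of $\xi_0,\dots,\xi_n$. By Lemmas 1 and 2, for all $r$,
$$\|\tau_n-a-L_n\|_r\le K\delta_n,\qquad\|\tau_n-a\|_r\le\frac K{\sqrt n},\qquad\|\tau_{n+1}-\tau_n\|_r\le\frac K{n^2\delta_n}.\tag{9}$$

*Step 2. The weights.*

If $p<3$, fix $\eta\in(0,1/5]$ with $1+3\eta\le p$ and $(1+3\eta)(p+1)<4$. Let $\lambda(y)=\ln(e+1/y)$, $g(0)=0$, and for $y>0$
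$$g(y)=\gamma(y\wedge1)^{1+\eta}\quad(p<3),\qquad g(y)=\gamma(y\wedge1)^2\lambda(y)\quad(p=3).$$
The constant $\gamma\le1/16$ will be chosen in Step 3. In both cases $g(y)\le2\gamma(y\wedge1)$.

Let $u=\max(-1,\min(f,1))$ and $u_k=u(\xi_k)$. Take $h_0=f$ and $h_1=h_2=0$. For $n=3,6,9,\dots$ put
$$D_n=\check a_n-\tau_n,\qquad h_n=0,\qquad h_{n+1}=h_{n+2}=S_n\,g(|D_n|)\,u.$$
These weights are observable, and $S_n\ge f_0^2$. By induction, $S_n$ and $D_n$ have all moments, bounded uniformly in $a$ for each $n$.

From now on $n$ is a multiple of 3. Write $y=|D_n|$, $g=g(y)$, and
$$\zeta=\pm(u_{n+1}\epsilon_{n+2}+u_{n+2}\epsilon_{n+3}),\qquad\chi=u_{n+1}^2+u_{n+2}^2,\qquad\varphi=u_{n+1}f_{n+1}+u_{n+2}f_{n+2}.$$
The sign is that of $D_n$, with $+$ if $D_n=0$. From (1),
$$\check a_{n+3}-\tau_n=\frac{\pm(y+g\zeta)-g\varphi(\tau_n-a)}{1+g\varphi}.$$
Since $\varphi\ge\chi$, we get
$$|D_{n+3}|\le\bar y+g\Theta+\Delta,\tag{10}$$
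where
$$\bar y=\frac{|y+g\zeta|}{1+g\chi},\qquad\Theta=\varphi|\tau_n-a|,\qquad\Delta=|\tau_{n+3}-\tau_n|.$$

Write $\mathrm E_n=\mathrm E(\cdot|\mathcal F_n)$. All conditional moments of $\zeta$ are bounded by constants, $\mathrm E_n\zeta=0$, and $\mathrm E_n\zeta^2=\sigma^2\mathrm E_n\chi$. Moreover, $\mathrm E_n\chi\ge c$. Indeed, if $|f_{n+1}|\ge1$, then $\chi\ge1$. Otherwise
$$\mathrm E(u_{n+2}^2|\mathcal F_{n+1})\ge\min_{|x|\le a_0}\mathrm Eu(x+\epsilon_1)^2>0.$$

*Step 3. A Lyapunov function.*

Fix a large $N$ and let $N/2\le n\le2N$. For $p<3$ put
$$\kappa=1,\qquad v(y)=1+y^3,\qquad W'(y)=\frac1{1+y^\eta}.$$
For $p=3$ put
$$\kappa=\frac1{\ln N},\qquad v(y)=\frac1{\lambda(y)}+y^3,\qquad W'(y)=\frac\kappa{1+y/y_1},\qquad y_1=(N\ln N)^{-1/2}.$$
Let $U'=v$, $U(0)=W(0)=0$ and $\Phi=U+W$. Thus $U$ is convex, $W$ is concave, and both increase. Also $v(ty)\le t^3v(y)$ for $t\ge1$, and $\kappa/(N^2\delta_N)=\delta_N^p$.

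Take $r=1+1/\eta$ for $p<3$, and $r=4$ for $p=3$. Considering $y\le1$ and $y\ge1$ separately, we find
$$g^2(1+y)^2\max_{[y/2,2y]}v'+y(g/y)^r\le K\gamma\,gy\,v(y).\tag{11}$$
Until $\gamma$ is fixed, the constants do not depend on it.

Write $\bar y=|y+z|$, where $z=g(\zeta-\chi y)/(1+g\chi)$. For small $\gamma$,
$$\mathrm E_nz\le-cgy+Kg^2\le-\tfrac c2gy,\qquad\mathrm E_nz^2\le Kg^2(1+y)^2.$$
On $\{|z|\le y/2\}$ apply Taylor's formula to $U$. On the complement we have $g|\zeta|>y/4$ and
$$U(\bar y)-U(y)-v(y)z\le Kg(|\zeta|+\zeta^4).$$
That event contributes at most $Ky(g/y)^r$ to the expectation. By (11),
$$\mathrm E_nU(\bar y)\le U(y)-(c-K\gamma)\,gy\,v(y).$$

Extend $W$ to the negative half-line by $W(x)=x$. The extension is concave, and
$$W(\bar y)\le W(y+g\zeta)+2(y+g\zeta)^-.$$
For small $\gamma$ we have $\mathrm E_n\zeta^21\{g|\zeta|\le y/2\}\ge c$. With $w(y)=\min_{[y/2,2y]}|W''|$, this gives
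$$\mathrm E_nW(\bar y)\le W(y)-cg^2w(y)+Ky(g/y)^r.$$
Add the two estimates, use (11) again, and fix $\gamma$ small enough. The result is
$$\mathrm E_n\Phi(\bar y)\le\Phi(y)-c\,\Gamma(y),\qquad\Gamma(y)=gy\,v(y)+g^2w(y),\quad\Gamma(0)=0.\tag{12}$$

For $p<3$ we have $\Gamma(y)\ge c(y^{1+3\eta}+y^4)$. For $p=3$ we have $\Gamma(y)\ge c(y^3+y^4)$, and also
$$\Gamma(y)\ge c(\ln N/N)^{1/2}(y^2+y^3)\qquad(y\ge y_1).\tag{13}$$
Here (13) follows from the term $g^2w$ when $y\le N^{-1/4}$, and from the preceding bound when $y>N^{-1/4}$.

*Step 4. The remaining terms in (10).*

Put $\Xi=1+|\zeta|+\Theta$, $\tilde\Theta=\Xi^3\Theta$ and $\tilde\Delta=\Xi^3\Delta$. Since $\bar y+g\Theta\le\Xi y$ and $\Phi'\le\kappa+v$,
$$\Phi(|D_{n+3}|)\le\Phi(\bar y)+KP,\qquad P=(g\tilde\Theta+\tilde\Delta)(\kappa+v(y))+\Delta v(\Delta).$$
By (9), every $L^r$-norm of $\tilde\Theta$ is at most $KN^{-1/2}$, and every $L^r$-norm of $\tilde\Delta$ is at most $K/(N^2\delta_N)$. We claim that for each $\beta>0$
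$$\mathrm EP\le\beta\,\mathrm E\Gamma(y)+K_\beta\delta_N^p.\tag{14}$$

Let $p<3$. Young's inequality gives
$$P\le\beta\Gamma(y)+K_\beta\big(\tilde\Theta^{(1+3\eta)/(2\eta)}+\tilde\Theta^4+\tilde\Delta+\tilde\Delta^4\big).$$
As $(1+3\eta)/(2\eta)\ge4$, this implies (14).

Let $p=3$. Considering $y\le N^{-1/4}$ and $y>N^{-1/4}$, we see that
$$v(y)\le K(\kappa+N^{1/4}y+y^3).\tag{15}$$
By Young's inequality, the terms of $P$ containing $\Delta$ or $\tilde\Delta$ are at most
$$\tfrac\beta2\Gamma(y)+K_\beta\big(\kappa\tilde\Delta+(N^{1/4}\tilde\Delta)^{3/2}+N^{1/4}\tilde\Delta^2+\tilde\Delta^4\big).$$
The expression in brackets has expectation $O(\delta_N^3)$. It remains to treat $g\tilde\Theta(\kappa+v(y))$.

For $y\le y_1$ this term is at most $Ky_1^2\tilde\Theta$, whose expectation is $O(N^{-3/2}/\ln N)$. For $y\ge y_1$ it is at most $K\tilde\Theta(y^2+y^3)$. By (13), the latter does not exceed $\frac\beta2\Gamma(y)$ on the event $\{\tilde\Theta\le c_\beta(\ln N/N)^{1/2}\}$. Outside that event, Young's inequality bounds it by
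$$\tfrac\beta2\Gamma(y)+K_\beta(\tilde\Theta^3+\tilde\Theta^4)\le\tfrac\beta2\Gamma(y)+K'_\beta\frac N{\ln N}(\tilde\Theta^5+\tilde\Theta^6).$$
The last term again has expectation $O(N^{-3/2}/\ln N)$. Since $N^{-3/2}/\ln N\le\delta_N^3$, (14) is proved.

Combining (12) and (14), we get
$$\mathrm E\Phi(|D_{n+3}|)\le\mathrm E\Phi(|D_n|)-c\,\mathrm E\Gamma(|D_n|)+K\delta_N^p.\tag{16}$$

*Step 5. Summation.*

Let $\Sigma(N)$ be the sum of $\mathrm E(|D_n|^p+D_n^4)$ over the multiples of 3 in $[N,2N)$. For every multiple $s$ of 3 in $[N/2,N)$, summing (16) gives
$$c\,\Sigma(N)\le\mathrm E\Phi(|D_s|)+KN\delta_N^p.$$
We have $\Phi(y)\le y(\kappa+v(y))$. Young's inequality, together with (15) when $p=3$, shows that for each $\beta>0$ and large $N$
$$\Phi(y)/N\le\beta(y^p+y^4)+K_\beta\delta_N^p.$$
For $p<3$ this uses $p/(p-1)\ge2p/(p+1)$.

Average over $s$ and take $\beta$ small. Then
$$\Sigma(N)\le\tfrac14\Sigma(N/2)+KN\delta_N^p.$$
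For large $N$ we have $(N/2)\delta_{N/2}^p\le2N\delta_N^p$, so induction gives $\Sigma(N)\le KN\delta_N^p$.

Next, $\check a_{n+1}=\check a_n$ and
$$|\check a_{n+2}-\tau_n|\le y+g(|\epsilon_{n+2}|+\Theta)\le y(2+|\epsilon_{n+2}|)+\Theta^2.$$
Together with (9), this gives
$$\|R_{n+i}\|_p\le K(\|D_n\|_p+\delta_n),\qquad i=0,1,2.\tag{17}$$
Hence $r_p(N)\le K\delta_N$.

Finally, let $p<3$. Then $\Phi$ does not depend on $N$ and is comparable with $y+y^4$. Therefore $\Gamma\ge c\Psi(\Phi)$, where $\Psi(x)=\int_0^x(t\wedge1)^{3\eta}dt$ is convex. By (16) and Jensen's inequality, $x_n=\mathrm E\Phi(|D_n|)$ satisfies
$$x_{n+3}\le x_n-c\Psi(x_n)+K\delta_n^p.$$
We may take $c\le1$, so that the right side is nondecreasing in $x_n$.

Put $q=2p/((p+1)(1+3\eta))$. Since $3\eta q<1$, the sequence $Mn^{-q}$ satisfies the reverse inequality for all large $M$ and all $n\ge n_0$, with $n_0$ independent of $M$. By comparison, $\mathrm E|D_n|^p\le Kx_n\le Kn^{-q}$. Our choice of $\eta$ gives $q>p/2$, and (17) completes the proof. ∎

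**Remark.** The Lipschitz constants of these weights are random. We do not claim that the exact order (2) is attained within $\mathbf H(C)$.

**Corollary 2.** *Let the noise be non-Gaussian and $p>1$. Weights with $\sqrt N\,r_p(N)\to0$ exist if and only if $p\le3$.*

### *The quadratic risk*

Let $\pi$ be a probability density supported in $[-a_0,a_0]$ with $\sqrt\pi\in C^1(\mathbb R)$. Write $\bar{\mathrm E}$ for expectation when $a$ is drawn from $\pi$. Define the excess risk of an estimator $\hat a_n$ by
$$\mathcal E_n=\bar{\mathrm E}(\hat a_n-a)^2-n^{-1}\bar{\mathrm E}J^{-1}.$$

**Corollary 3.** *Let the noise be non-Gaussian. Every estimator (1) with observable weights satisfies*
$$\liminf_{N\to\infty}N^{4/3}\cdot\frac1N\sum_{N\le n<2N}\mathcal E_n>0.$$
*For the estimator of Theorem 2 with $p=2$, the corresponding upper limit is finite. By contrast, $\mathcal E_n=O(n^{-2})$ for $T_n$.*

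*Proof.* We use the integration by parts behind the van Trees inequality [13]. It suffices to consider estimators with finite risk. By Lemma 1, $b=(\pi/J)'/\pi$ belongs to $L^2(\pi)$. The derivative of the log-likelihood in $a$ is $nJL_n$, so integrating by parts in $a$ gives
$$\bar{\mathrm E}(\hat a_n-a)(nL_n+b)=\bar{\mathrm E}J^{-1}.$$
Also $\bar{\mathrm E}L_nb=0$ and $\bar{\mathrm E}L_n^2=n^{-1}\bar{\mathrm E}J^{-1}+O(n^{-2})$. With $R_n=\hat a_n-a-L_n$, it follows that
$$\mathcal E_n=\bar{\mathrm E}R_n^2-\frac2n\bar{\mathrm E}R_nb+O(n^{-2}).$$
Hence $|\mathcal E_n-\bar{\mathrm E}R_n^2|\le\frac12\bar{\mathrm E}R_n^2+O(n^{-2})$. The three assertions follow from Theorem 1 with Fatou's lemma, from Theorem 2, and from Lemma 2, respectively. ∎

## 3. An illustration

We now show that efficiency needs nothing more than discarding observations before seeing them.

**Theorem 3.** *There are observable $\mathcal F_{k-1}$-measurable variables $\iota_k\in\{0,1\}$ such that the weights $h_k=\iota_kf$, which belong to $\mathbf H(C)$, give an efficient estimator. Thus $\sqrt n(\check a_n-a)$ is asymptotically $\mathcal N(0,1/J)$. At the same time, $\sum_{k<n}\iota_k=O(n^{0.71})$ and $V_n\to\infty$ a.s.*

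*Proof.* Let $t_j=j^{100}$. Among the indices $k<t_2$ select only $k=0$. For the block $t_j\le k<t_{j+1}$, $j\ge2$, put
$$s_j=t_j+1+\Big\lfloor\frac{j^{99}}{1+\exp(-\xi_{t_j})}\Big\rfloor,$$
$$Z_{j,i}=S_{t_j}(\check a_{t_j}-T_{t_j})+\sum_{k=s_j}^{s_j+i-1}f_k(\xi_{k+1}-T_{t_j}f_k).$$

If $|Z_{j,0}|>j^{32}$, select nothing in this block. Otherwise let $i_j$ be the least $i\in(j^{60},j^{70}]$ with $Z_{j,i-1}Z_{j,i}\le0$, taking $i_j=j^{70}$ if there is none. Select $k=s_j,\dots,s_j+i_j$. The decision about $k$ is $\mathcal F_{k-1}$-measurable. After this window, $S_n(\check a_n-T_{t_j})=Z_{j,i_j+1}$ until the next selection.

By Lemmas 1 and 2, Burkholder's inequality and the Borel–Cantelli lemma, the following holds a.s. for all large $j$. First, $|T_{t_j}-a|\le j^{-49}$. Second, the sums of
$$f_k\epsilon_{k+1},\qquad f_k^2-Q,\qquad f_k^2(\epsilon_{k+1}^2-\sigma^2)$$
over any $m$ consecutive indices below $t_{j+1}$ are at most $j\sqrt m$ in absolute value.

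Consider the martingale $M_i=\sum_{k=s_j}^{s_j+i-1}f_k\epsilon_{k+1}$, $i\le j^{70}$. For large $j$ these bounds give
$$Z_{j,i}=Z_{j,0}+M_i+O(j^{21}),\qquad\max_{i\le j^{60}}|M_i|\le j^{31},\qquad\sum_{i\le j^{70}}(M_i-M_{i-1})^2\ge cj^{70}.$$

Stop $M$ when it first falls below $-2j^{32}$. The stopped martingale has mean zero, so its $L^1$-norm is at most
$$4j^{32}+2\,\mathrm E\max_{k<t_{j+1}}|f_k\epsilon_{k+1}|\le Kj^{32}.$$
Burkholder's weak-type inequality [11] states that the square function of a martingale exceeds $x$ with probability at most $3/x$ times the supremum of its $L^1$-norms. Therefore
$$\mathrm P\Big\{\min_iM_i\ge-2j^{32},\ \sum_i(M_i-M_{i-1})^2\ge cj^{70}\Big\}\le Kj^{-3}.$$
The same holds for $-M$. Thus a.s., for large $j$, the martingale takes values above $2j^{32}$ and below $-2j^{32}$ at indices in $(j^{60},j^{70}]$.

Consequently, if $j$ is large and $|Z_{j,0}|\le j^{32}$, the required change of sign occurs. The increments of $Z_{j,i}$ are at most $2j$ in absolute value, so $|Z_{j,i_j+1}|\le4j$. Since $S_{t_{j+1}}\le Kj^{71}$,
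$$|Z_{j+1,0}|\le4j+Kj^{22}\le j^{32},$$
and the next block is used too. Infinitely many blocks are used, for otherwise $Z_{j,0}$ would stay bounded. Hence a.s. all sufficiently late blocks are used.

After the $j$th window, $S_n\ge cj^{60}$. So $|\check a_n-T_{t_j}|\le Kj^{-59}$ until the next window starts.

Now take a nonrandom $n$ in the $j$th block. The variables $\xi_{t_j}$ are tight and have uniformly bounded densities, so
$$\mathrm P\{s_j\le n\le s_j+j^{70}+1\}\to0.$$
With probability tending to one, $\check a_n$ is therefore within $Kj^{-59}$ of $T_{t_j}$ or $T_{t_{j-1}}$. By Lemmas 1 and 2, both differ from $a+L_n$ by $O(j^{-50.5})$ in $L^2$. As $\sqrt n\sim j^{50}$, efficiency follows.

Finally, $O(j^{71})$ indices are selected before $t_{j+1}$, and $V_n=n\sigma^2/S_n\to\infty$. ∎

**Remark.** The identification in [1] of $\lim V_n$ with the limiting variance needs $S_n/n$ to have a nonzero limit, whereas here $S_n/n\to0$. Theorem 3 shows that this restriction excludes better estimators from the very class $\mathbf H(C)$ over which $V_n$ is minimized.

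## 4. An example

Let $f(x)=x$, $\xi_0\ne0$ and $a_0<1$. Let $\epsilon_k$ be the equal mixture of $\mathcal N(-b,1)$ and $\mathcal N(b,1)$, where $b>0$. Then $\psi(x)=x-b\tanh bx$, so A1 and A2 hold, and
$$\sigma^2=1+b^2,\qquad Q=\frac{1+b^2}{1-a^2},\qquad I=1-b^2\,\mathrm E\cosh^{-2}(b\epsilon_1).$$

The LSE minimizes $V_n$ and has limiting variance $1-a^2$. The estimators of Theorem 2 with $p<3$, and that of Theorem 3, have limiting variance
$$\frac{1-a^2}{(1+b^2)I}.$$
Since $I\to1$ as $b\to\infty$, the gain within the family (1) can be arbitrarily large. For Theorem 2 with $p=2$, the same gain holds in mean square. By Corollary 1, for every $b>0$ each efficient member of the family has unbounded normalized moments of all orders above three.

## Bibliography

1. Ivanenko D., *Asymptotically optimal estimator of the parameter of semi-linear autoregression*, Theory of Stochastic Processes **12(28)**, no. 3–4 (2006); arXiv:0707.1384.
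2. Godambe V. P., *The foundations of finite sample estimation in stochastic processes*, Biometrika **72** (1985), 419–428.
3. Heyde C. C., *Quasi-likelihood and its application*, Springer, New York (1997).
4. Wefelmeyer W., *Quasi-likelihood models and optimal inference*, Ann. Statist. **24** (1996), 405–422.
5. Merkouris T., *Transform martingale estimating functions*, Ann. Statist. **35** (2007); arXiv:0711.3577.
6. Feng O. Y., Kao Y.-C., Xu M., Samworth R. J., *Optimal convex M-estimation via score matching*, arXiv:2403.16688.
7. Hájek J., *Local asymptotic minimax and admissibility in estimation*, Proc. Sixth Berkeley Symp. Math. Statist. Probab. **1** (1972), 175–194.
8. Dudley R. M., *Wiener functionals as Itô integrals*, Ann. Probab. **5** (1977), 140–141.
9. Gurel-Gurevich O., Peres Y., Zeitouni O., *Localization for controlled random walks and martingales*, Electron. Commun. Probab. **19** (2014); arXiv:1309.4512.
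10. Cai J., Rosenbaum M., Tankov P., *Asymptotic lower bounds for optimal tracking: a linear programming approach*, Ann. Appl. Probab. **27** (2017); arXiv:1510.04295.
11. Burkholder D. L., *Distribution function inequalities for martingales*, Ann. Probab. **1** (1973), 19–42.
12. Wu W. B., *Nonlinear system theory: another look at dependence*, Proc. Natl. Acad. Sci. USA **102** (2005), 14150–14154.
13. Gill R. D., Levit B. Y., *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli **1** (1995), 59–79.
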